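\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathrm{sw}}

\title{A Short Proof of the Sharp Bound on the Number of Regions of Piecewise Linear Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each neuron of a continuous and piecewise-linear (CPWL) neural network (NN) divides its input space into convex regions, and a layer overlays these partitions. Goujon, Etemadi, and Unser determined the largest number of regions of such an overlay. Their upper bound rests on an optimal colorful fractional Helly theorem, which is proved with exterior algebra. We give a self-contained proof in three short paragraphs. It attaches to each region a product of at most $d$ indicator functions, where $d$ is the dimension, and observes that these products form a triangular system. Sharpness follows from polynomial interpolation in one variable. We then derive the sharp bound for one layer and the upper bound for deep NNs. The accompanying lower bound for deep NNs is false as originally stated. We prove a corrected version, which is exact for scalar inputs.
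\end{abstract}

\section{Introduction}

A CPWL NN of depth $L$ is a composition
\begin{equation}
f_L\circ\cdots\circ f_1,\qquad f_\ell\colon\R^{d_\ell}\to\R^{d_{\ell+1}},
\end{equation}
in which each component of each layer is CPWL. One way to measure its expressiveness is to count the regions on which it is affine \cite{MPCB,STR}. For a ReLU layer, this amounts to counting the regions of an arrangement of hyperplanes \cite{Zaslavsky}. For general activations, hyperplanes give way to convex partitions. The central theorem of Goujon, Etemadi, and Unser \cite[Section 3.1]{GEU} states that the largest number of regions formed by $N$ convex partitions of $\R^d$, with $n_1,\ldots,n_N$ regions respectively, is
\begin{equation}
\label{eq:beta}
\beta^d(n_1,\ldots,n_N)=\sum_{\substack{I\subseteq\{1,\ldots,N\}\\ |I|\le d}}\ \prod_{k\in I}(n_k-1).
\end{equation}
Their upper bounds on the maximal number of regions of shallow and deep NNs follow from it.

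The hard part is to show that \eqref{eq:beta} cannot be exceeded. We know of two routes to this inequality.
\begin{itemize}
\item \emph{Colorful fractional Helly theorems.} The proof in \cite{GEU} passes to the nerve of the regions and quotes a theorem of Bulavka, Goodarzi, and Tancer \cite[Theorem 10]{BGT}. This route needs the $d$-collapsibility of nerves \cite{Wegner} and a colored version of Kalai's exterior algebra method \cite{Kalai}, with generic bases and compound matrices. Chakraborti, Cho, Kim, and Kim \cite{CCKK} found a shorter proof for $d+1$ colors, which corresponds to $N=d+1$. They convert a sequence of collapses into a weak saturation process and bound the latter by linear algebra. McGinnis \cite{McGinnis} recently treated $d$-Leray complexes by means of multigraded generic initial ideals.
\item \emph{Minkowski sums.} Mont\'ufar, Ren, and Zhang \cite{MRZ} obtained \eqref{eq:beta} for the partitions induced by Maxout units. They combine face-counting identities with the upper bound theorem of Adiprasito and Sanyal \cite{AS}.
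\end{itemize}

The theorems of the first route allow sets of the same color to overlap. For partitions this generality is unnecessary, because the indicator functions of one color add up to $1$. That identity alone accounts for the factors $n_k-1$. It lets us work directly with functions on a finite set of points, with no simplicial complex, generic choice, or induction.

This paper provides the following.
\begin{enumerate}[label=(\roman*)]
\item A direct proof of the upper bound \eqref{eq:beta} for all $d,N,n_1,\ldots,n_N$. Its only tool is the classical theorem of Helly, whose short proof we recall.
\item An explicit list of the regions of an extremal arrangement, which replaces the appeal to Zaslavsky's theorem and Whitney's formula.
\item Complete derivations of the resulting bounds for NNs, including a correction of the compositional lower bound of \cite{GEU}.
\end{enumerate}

Both ingredients of (i) have precedents. The lexicographically first point of an intersection of convex sets is determined by at most $d$ of them; this is a standard device in the tradition of \cite{Wegner}, see \cite[Section 8.1]{Matousek}. The dimension count is, in essence, the algebraic proof of Sauer's bound for the recursive teaching dimension by Samei, Semukhin, Yang, and Zilles \cite{SSYZ}. A related triangular argument gives the Sauer lemma over $k$-ary alphabets of Hanneke, Meng, Moran, and Shaeiri \cite{HMMS}. Our observation is that the two ingredients fit together and suffice for the arrangement theorem.

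Section \ref{sc:prelim} fixes the terminology. Section \ref{sc:max} states and discusses the results, and Appendix \ref{ap:proofs} proves them. The stochastic results of \cite[Section 4]{GEU} do not depend on \eqref{eq:beta} and are not considered here.

\section{Mathematical Preliminaries}
\label{sc:prelim}

We write $[n]=\{1,\ldots,n\}$, with $[0]=\emptyset$, and $t_+=\max(t,0)$. The indicator function of a set $C$ is $\one_C$. Empty products equal $1$. All dimensions, as well as $N$ and the $n_k$, are positive integers.

\subsection{Convex Partitions and Their Arrangements}

\begin{definition}[Convex partition]
A convex partition of $\R^d$ is a finite cover of $\R^d$ by closed convex sets, called regions, whose interiors are nonempty and pairwise disjoint.
\end{definition}

\begin{definition}[Arrangement]
For $k\in[N]$, let $\Pi_k=(P^k_1,\ldots,P^k_{n_k})$ be a convex partition of $\R^d$. To each tuple $m\in[n_1]\times\cdots\times[n_N]$, associate the set $\bigcap_{k=1}^N P^k_{m_k}$. Those of these sets that have nonempty interior form a convex partition, called the arrangement of $\Pi_1,\ldots,\Pi_N$.
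\end{definition}

\subsection{Regions of CPWL Functions}

A function $f\colon\R^d\to\R^{d'}$ is CPWL if it is affine on every region of some convex partition. It is then continuous, since the regions are closed. As in \cite{GEU}, we attach two counts to $f$.
\begin{itemize}
\item The number $\kappa_f$ of \emph{convex linear regions} is the smallest size of such a partition.
\item The number $\rho_f$ of \emph{affine pieces}, or of projection regions, is the number of distinct affine maps that agree with $f$ on some nonempty open set.
\end{itemize}
Every nonempty open set meets the interior of a region. Hence $\rho_f\le\kappa_f$, and $\rho_{U\circ f}\le\rho_f$ for any linear map $U$.

\subsection{Useful Properties of Convex Sets}

We write $x\prec y$ if the first nonzero coordinate of $x-y$ is negative. This is the lexicographic order on $\R^d$. Every nonempty compact set has a first point, found by minimizing the coordinates one after another. The set $\{x: x\prec y\}$ is convex, because the vectors $z\prec0$ are stable under sums and positive multiples.

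\begin{lemma}[Helly's theorem]
\label{lm:helly}
If finitely many convex subsets of $\R^d$ have no common point, then some subfamily with at most $d+1$ members has no common point.
\end{lemma}

The next lemma is needed only for deep NNs, where a layer may map a whole region into a boundary of the next layer. By a \emph{tiling}, we mean a finite cover of $\R^d$ by pairwise-disjoint convex sets. These sets need not be closed or have interior points.

\begin{lemma}[Assignment of the boundaries]
\label{lm:tiling}
If $f$ is CPWL, then $\kappa_f$ is the smallest size of a tiling on each member of which $f$ is affine.
\end{lemma}

Both lemmas are proved in Appendix \ref{ap:lemmas}.

\section{Maximum Number of Regions of Arrangements and CPWL NNs}
\label{sc:max}

\subsection{Sharp Bound for Arrangements}

\begin{theorem}[{\cite[Section 3.1]{GEU}}]
\label{th:main}
The maximum number of regions in an arrangement of $N$ convex partitions of $\R^d$ with $n_1,\ldots,n_N$ regions is $\beta^d(n_1,\ldots,n_N)$, a polynomial of degree $\min(d,N)$. It equals $\prod_k n_k$ if $N\le d$, and it always satisfies
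\begin{equation}
\label{eq:simple}
\beta^d(n_1,\ldots,n_N)\le\Big(1+\sum_{k=1}^N(n_k-1)\Big)^d\le\Big(\sum_{k=1}^N n_k\Big)^d.
\end{equation}
\end{theorem}

The upper bound is the following statement, applied to the interiors of the regions.

\begin{proposition}[Disjoint convex families]
\label{pr:count}
For each $k\in[N]$, let $C^k_1,\ldots,C^k_{n_k}$ be pairwise-disjoint, possibly empty, convex subsets of $\R^d$. Then at most $\beta^d(n_1,\ldots,n_N)$ tuples $m$ satisfy $\bigcap_{k=1}^N C^k_{m_k}\ne\emptyset$.
\end{proposition}

The proofs are in Appendix \ref{ap:main}. They explain the shape of \eqref{eq:beta} and give slightly more.
\begin{itemize}
\item The restriction $|I|\le d$ comes from Helly's theorem. The factor $n_k-1$ is the number of indicators of the $k$th partition that are needed in addition to the constant function.
\item Every real function on the set of regions of an arrangement is a polynomial of degree at most $d$ in the indicators of the regions of the $N$ partitions. For hyperplanes, this is a theorem of Varchenko and Gelfand \cite{VG}.
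\item As in \cite{GEU,MRZ}, the extremal partitions consist of parallel slabs. We identify points of $\R^d$ with polynomials of degree at most $d$, and $I$ then records where such a polynomial changes sign.
\end{itemize}

\subsection{Single Hidden Layer: Sums and Vectorizations}

\begin{corollary}[{\cite[Section 3.2]{GEU}}]
\label{cr:layer}
Let $f_1,\ldots,f_N\colon\R^d\to\R$ be CPWL, with $\kappa_{f_k}=n_k$. Then $f_1+\cdots+f_N$ and $(f_1,\ldots,f_N)$ each have at most $\beta^d(n_1,\ldots,n_N)$ convex linear regions. Both bounds are attained with each $f_k$ a maximum of $n_k$ affine functions.
\end{corollary}

In particular, we recover the sharp bound of \cite{MRZ} for shallow Maxout NNs with biases. The proof is in Appendix \ref{ap:layer}.

\subsection{Multiple Hidden Layers: Compositional Bounds}

Fix the dimensions $d_1,\ldots,d_{L+1}$. For $\ell\in[L]$ and $k\in[d_{\ell+1}]$, fix also the number $\kappa_{\ell,k}$ of convex linear regions of the $k$th component $f_{\ell,k}$ of $f_\ell$. Let $\kappa_{\max}$ and $\rho_{\max}$ be the largest values of $\kappa_F$ and $\rho_F$ over all NNs $F=f_L\circ\cdots\circ f_1$ with these parameters. Put $e_\ell=\min(d_1,\ldots,d_\ell)$ and $e=e_{L+1}$.

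\begin{theorem}
\label{th:deep}
For any surjections $\tau_\ell\colon[d_{\ell+1}]\to[e]$, $\ell\in[L]$, set
\begin{equation}
\label{eq:p}
p_{\ell,r}=1+\sum_{k\in\tau_\ell^{-1}(r)}(\kappa_{\ell,k}-1).
\end{equation}
Then
\begin{equation}
\label{eq:deep}
\prod_{\ell=1}^L\prod_{r=1}^{e}p_{\ell,r}\le\rho_{\max}\le\kappa_{\max}\le\prod_{\ell=1}^L\beta^{e_\ell}(\kappa_{\ell,1},\ldots,\kappa_{\ell,d_{\ell+1}}).
\end{equation}
\end{theorem}

The upper bound is that of \cite[Section 3.3]{GEU}. Our proof, in Appendix \ref{ap:deep}, keeps the layer-by-layer count of that paper. It also keeps the sawtooth construction, which goes back to \cite{MPCB}.

\begin{remark}
The lower bound in the arXiv text of \cite{GEU} has $\sum_{k\in\tau_\ell^{-1}(r)}\kappa_{\ell,k}$ in place of \eqref{eq:p}. That version cannot hold. For $L=1$, $(d_1,d_2)=(1,2)$, and $\kappa_{1,1}=\kappa_{1,2}=2$, it asserts that $4$ regions can be reached, whereas two knots cut the line into at most $3$ intervals. When univariate functions are summed, it is their numbers of knots that add up. With the correction \eqref{eq:p}, the two ends of \eqref{eq:deep} coincide whenever $d_1=1$.
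\end{remark}

\section{Conclusion}

The sharp bound for arrangements of convex partitions comes from two estimates of the dimension of one space, spanned by the products of at most $d$ indicator functions. Helly's theorem bounds this dimension from below by the number of regions. One linear relation per partition bounds it from above by \eqref{eq:beta}. The resulting bounds for CPWL NNs, including the sharp one for Maxout layers, therefore need only elementary convexity and linear algebra.

\appendix
\section{Proofs for Sections \ref{sc:prelim} and \ref{sc:max}}
\label{ap:proofs}

\subsection{Properties of Convex Sets}
\label{ap:lemmas}

\begin{proof}[Proof of Lemma \ref{lm:helly} (Radon's argument)]
Let $K_1,\ldots,K_s$ be a minimal subfamily with no common point, and suppose that $s\ge d+2$. Pick $z_i\in\bigcap_{j\ne i}K_j$. These points are affinely dependent, so there are reals $a_i$ with $\sum_i a_iz_i=0$, $\sum_i a_i=0$, and $\sum_{a_i>0}a_i=1$. The point $\sum_{a_i>0}a_iz_i=\sum_{a_i<0}|a_i|z_i$ lies in every $K_j$, because one of the two convex combinations omits $z_j$. This is a contradiction.
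\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:tiling}]
Take a tiling on whose members $f$ is affine. The members with empty interior lie in hyperplanes, so the closures of the others cover $\R^d$. Closing a convex set does not change its interior, and $f$ remains affine on it by continuity. The tiling thus has at least $\kappa_f$ members.

Conversely, let $(P_1,\ldots,P_n)$ be a convex partition. It suffices to find a tiling $(Q_1,\ldots,Q_n)$ with $Q_j\subseteq P_j$. For $i<j$, the convex set $P_i\cap P_j$ has empty interior, so it lies in a hyperplane $H_{ij}$. A point outside these hyperplanes belongs to only one region, and it is interior to that region because the others are closed. Choose a vector $v$ parallel to none of the $H_{ij}$, and set
\[
Q_j=\{x: x+\varepsilon v\in\operatorname{int}P_j\text{ for all sufficiently small }\varepsilon>0\}.
\]
These sets are convex and pairwise disjoint, and $Q_j\subseteq P_j$. For any $x$, a short enough open segment $x+(0,\delta)v$ avoids all the $H_{ij}$. Being connected, it lies in the interior of a single region. Hence the $Q_j$ cover $\R^d$.
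\end{proof}

\subsection{Sharp Bound for Arrangements}
\label{ap:main}

\begin{proof}[Proof of Proposition \ref{pr:count}]
Let $T$ be the set of tuples to be counted. Pick a point in $\bigcap_kC^k_{m_k}$ for each $m\in T$, and replace every $C^k_j$ by the convex hull of the picked points that it contains. The sets can only shrink and $T$ is unchanged, so we may assume that they are compact. For $m\in T$, let $x_m$ be the lexicographically first point of $\bigcap_kC^k_{m_k}$. By disjointness, these points are distinct. Let $V$ be the space of real functions on $X=\{x_m:m\in T\}$ spanned by the products
\begin{equation}
\label{eq:products}
\prod_{k\in I}\one_{C^k_{j_k}},\qquad I\subseteq[N],\quad|I|\le d,\quad j_k\in[n_k].
\end{equation}

For each $k$, every point of $X$ lies in exactly one $C^k_j$. Thus $\one_{C^k_{n_k}}=1-\sum_{j<n_k}\one_{C^k_j}$ on $X$. Substituting this in \eqref{eq:products} and expanding, we see that $V$ is spanned by those products \eqref{eq:products} in which $j_k<n_k$ for all $k\in I$. Counting them gives $\dim V\le\beta^d(n_1,\ldots,n_N)$.

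Now fix $m\in T$. The convex sets $C^1_{m_1},\ldots,C^N_{m_N}$ and $B=\{x:x\prec x_m\}$ have no common point. By Lemma \ref{lm:helly}, some subfamily with at most $d+1$ members has none. It includes $B$, since all the other sets contain $x_m$. Hence $B\cap\bigcap_{k\in I}C^k_{m_k}=\emptyset$ for some $I$ with $|I|\le d$. The function $g_m=\prod_{k\in I}\one_{C^k_{m_k}}$ belongs to $V$, equals $1$ at $x_m$, and vanishes at all earlier points of $X$. When $X$ is listed in lexicographic order, the matrix $(g_m(x_{m'}))_{m,m'\in T}$ is therefore triangular with unit diagonal. It follows that $|T|\le\dim V$.
\end{proof}

Since $|X|=|T|$, the space $V$ contains every function on $X$. This justifies the second comment after Proposition \ref{pr:count}.

\begin{proof}[Proof of Theorem \ref{th:main}]
The interior of a finite intersection is the intersection of the interiors, so Proposition \ref{pr:count} gives the upper bound.

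For sharpness, let $M>0$ be a constant to be chosen, and identify $x\in\R^d$ with the polynomial $p_x(t)=M+x_1t+\cdots+x_dt^d$. The points $1,\ldots,n_k-1$ cut $\R$ into closed intervals $J^k_1,\ldots,J^k_{n_k}$, numbered from left to right. Let $\Pi_k$ consist of the slabs
\begin{equation}
\label{eq:slabs}
P^k_j=\{x\in\R^d:p_x(k)\in J^k_j\},\qquad j\in[n_k].
\end{equation}

Let $I\subseteq[N]$ with $|I|\le d$. Define the \emph{default} at position $k$ to be $n_k$ if $|I\cap[k-1]|$ is even, and $1$ if it is odd. There are $\prod_{k\in I}(n_k-1)$ tuples $m$ that differ from the default exactly at the positions in $I$. One recovers $I$ by reading such a tuple from left to right, since the default at $k$ depends only on $I\cap[k-1]$. As $I$ varies, we thus obtain $\beta^d(n_1,\ldots,n_N)$ distinct tuples.

To realize such a tuple $m$, interpolate a polynomial $q$ of degree at most $d$ with $q(0)=0$ and $q(k)=m_k-\frac12$ for $k\in I$. Then
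\[
p(t)=q(t)+M\prod_{i\in I}(1-t/i)
\]
equals $p_x$ for some $x$. For $k\in I$, the value $p(k)=m_k-\frac12$ is interior to $J^k_{m_k}$. For $k\notin I$, the product at $t=k$ is nonzero and has sign $(-1)^{|I\cap[k-1]|}$, so $p(k)$ is interior to the default interval once $M$ is large. A single $M$ serves the finitely many tuples, and each of them then indexes a region of the arrangement.

Finally, the degree can be read from \eqref{eq:beta}. For $N\le d$, that sum is the expansion of $\prod_k(1+(n_k-1))$. In general, each of its terms occurs in the expansion of $(1+\sum_k(n_k-1))^d$, whose terms are nonnegative. This gives \eqref{eq:simple}.
\end{proof}

\subsection{Sums and Vectorizations}
\label{ap:layer}

\begin{proof}[Proof of Corollary \ref{cr:layer}]
For each $f_k$, take a convex partition with $n_k$ regions on which it is affine. The sum and the vectorization are affine on each region of the arrangement, so Theorem \ref{th:main} gives both bounds.

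For sharpness, use the slabs \eqref{eq:slabs} and let $f_k(x)=\sum_{j=1}^{n_k-1}(p_x(k)-j)_+$. This function is the maximum of its $n_k$ affine pieces $a^k_1,\ldots,a^k_{n_k}$, and only $a^k_j$ attains the maximum in the interior of $P^k_j$. In the interior of the region indexed by $m$, the sum $\sum_kf_k$ therefore equals $\sum_ka^k_{m_k}$ and strictly exceeds $\sum_ka^k_{m'_k}$ for every $m'\ne m$. Distinct regions thus carry distinct affine pieces of the sum. The vectorization has at least as many pieces, because the sum is its image under a linear map.
\end{proof}

\subsection{Compositional Bounds}
\label{ap:deep}

\begin{proof}[Proof of Theorem \ref{th:deep}]
Let $F_\ell=f_\ell\circ\cdots\circ f_1$, and let $F_0$ be the identity. Write $b_\ell=\beta^{e_\ell}(\kappa_{\ell,1},\ldots,\kappa_{\ell,d_{\ell+1}})$.

\emph{Upper bound.} We show by induction that $\R^{d_1}$ has a tiling with at most $b_1\cdots b_\ell$ members, on each of which $F_\ell$ agrees with an affine map of rank at most $e_{\ell+1}$. For $\ell=0$, the whole space is such a tiling.

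Let $\Omega$ be a member of the tiling for $F_{\ell-1}$, with affine map $g$. The image of $g$ lies in an affine subspace $E\subseteq\R^{d_\ell}$ of dimension $e_\ell$. By Lemma \ref{lm:tiling}, each $f_{\ell,k}$ is affine on the members of a tiling $(Q^k_j)_{j\in[\kappa_{\ell,k}]}$. The sets
\[
\Omega\cap g^{-1}\Big(\bigcap_kQ^k_{m_k}\Big)
\]
are convex and pairwise disjoint, and they cover $\Omega$. By Proposition \ref{pr:count}, applied in $E$ to the sets $E\cap Q^k_j$, at most $b_\ell$ of them are nonempty. On each one, $F_\ell$ agrees with $g$ followed by an affine map into $\R^{d_{\ell+1}}$, and this composition has rank at most $e_{\ell+1}$. The induction is complete, and Lemma \ref{lm:tiling} gives $\kappa_{F_L}\le b_1\cdots b_L$.

\emph{Lower bound.} For a positive integer $p$, define the sawtooth function
\begin{equation}
\label{eq:saw}
\sw_p(t)=pt+2p\sum_{j=1}^{p-1}(-1)^j(t-j/p)_+.
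\end{equation}
On $[0,1]$, it equals the distance from $pt$ to the nearest even integer. Consequently, it maps $[0,1]$ onto itself, has $p$ distinct affine pieces there, and satisfies $\sw_p\circ\sw_q=\sw_{pq}$ on that interval.

Fix $\ell$ and $r$, and take $p=p_{\ell,r}$ in \eqref{eq:saw}. By \eqref{eq:p}, the $p-1$ terms of the sum can be shared among the indices $k\in\tau_\ell^{-1}(r)$ so that $k$ receives $\kappa_{\ell,k}-1$ of them. Give the linear term to any one of these indices. This defines functions $\varphi_{\ell,k}$ with exactly $\kappa_{\ell,k}-1$ knots such that
\[
\sum_{k\in\tau_\ell^{-1}(r)}\varphi_{\ell,k}=\sw_{p_{\ell,r}}.
\]
Let $U_0\colon\R^{d_1}\to\R^e$ keep the first $e$ coordinates. For $\ell\in[L]$, define $U_\ell\colon\R^{d_{\ell+1}}\to\R^e$ and the layer $f_\ell$ by
\[
(U_\ell z)_r=\sum_{k\in\tau_\ell^{-1}(r)}z_k,\qquad f_{\ell,k}(y)=\varphi_{\ell,k}\big((U_{\ell-1}y)_{\tau_\ell(k)}\big).
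\]
The argument of $\varphi_{\ell,k}$ is a nonzero linear form, so $f_{\ell,k}$ is affine on $\kappa_{\ell,k}$ slabs. No smaller tiling works, since $f_{\ell,k}$ has $\kappa_{\ell,k}-1$ knots along a line across the slabs. By Lemma \ref{lm:tiling}, the NN has the prescribed parameters.

By construction, $U_\ell\circ f_\ell=S_\ell\circ U_{\ell-1}$, where $S_\ell$ applies $\sw_{p_{\ell,r}}$ to the $r$th coordinate. Hence $U_L\circ F_L=S_L\circ\cdots\circ S_1\circ U_0$. Whenever $U_0x\in[0,1]^e$, the $r$th component of this map is $\sw_{q_r}(x_r)$, with $q_r=\prod_\ell p_{\ell,r}$. The map therefore has at least $\prod_rq_r$ distinct affine pieces, and so does $F_L$. Together with $\rho_F\le\kappa_F$, this proves \eqref{eq:deep}.
\end{proof}

\end{document}
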